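\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A Short Proof for Failures in Multi-Hop Networked Control]{A Short Proof of the Tail-Probability Characterization of Random and Malicious Failures in Multi-Hop Networked Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear discrete-time plant is controlled through a multi-hop network whose links fail at random or because of attacks. Cetinkaya, Ishii, and Hayakawa showed how tail bounds on the failure ratios of the links yield such a bound for the network, and hence a sufficient condition for almost sure stability. We give a short, self-contained proof of their characterization. Its difficult part combines a hidden Markov failure process, whose one-step success and failure probabilities are at most $p_0$ and $p_1$, with an independent failure process whose ratio has tail bound $w$. We admit signed processes in the definition of a tail bound. The rules for parallel and series connections then follow from one algebraic identity each and a classical product estimate, which we prove. For the series connection, the proof replaces the threshold $p_1+p_0w$ by $p_1+(1-p_1)w$, which is never larger and is the best possible over this class of processes.
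\end{abstract}

\maketitle

\section{Introduction}

When a feedback loop is closed over a multi-hop network, measurements and control inputs must cross several links before they can be used \cite{alur,hespanha}. Noise and congestion destroy some of these packets at random. Jammers and compromised routers destroy others on purpose, and often all that is known about them is a limit on how frequently they act \cite{depersis}. A stability analysis has to account for both kinds of failure at once.

Cetinkaya, Ishii, and Hayakawa \cite{CIH} do this with two classes of binary failure indicators. An indicator is in $\Lambda_\rho$ if the probabilities of more than $\rho k$ failures among the first $k$ packets are summable in $k$. It is in $\Gamma_{p_0,p_1}$ if it is the output of a hidden Markov model whose one-step success and failure probabilities are at most $p_0$ and $p_1$. Their main result, spread over several theorems and collected in their Tables~2 and~3, tells how these classes pass from links to paths and from paths to networks. Its central part \cite[Theorems~3.4 and~4.3]{CIH} says that, for independent $l\in\Gamma_{p_0,p_1}$ and $\chi\in\Lambda_w$,
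\begin{equation}\label{eq:main}
l\wedge\chi\in\Lambda_\rho\ \text{ if }\rho>p_1w,
\qquad
l\vee\chi\in\Lambda_\rho\ \text{ if }\rho>p_1+p_0w.
\end{equation}
The purpose of this paper is to simplify the proof of \eqref{eq:main}. We also prove the other four theorems of \cite{CIH}, so that the argument from the links to closed-loop stability is complete.

The proof in \cite{CIH} extends the one given in \cite{CIHtac} for a single channel with a two-state Markov chain. It first bounds a moment generating function along a fixed set of times. It then conditions on each realization of $\chi$, sorts the realizations by their number of failures, sums a geometric series, and checks that an optimized Chernoff parameter gives a summable bound. For $l\vee\chi$, this bound is applied to two separate counts, the slack is divided so that both applications are admissible, and boundary values of the parameters are handled separately. The related works \cite{CIHjam,CIHdist} treat a different model, in which failures are conditionally independent given the power of a jammer. They estimate expected products of affine functions of the failure indicator and bound the failure ratio by a concave function of the average power. We know of no other published proof of \eqref{eq:main}.

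Our approach is to define $\Lambda_\rho$ for processes of either sign. A random link can then be split into the constant $p_1$ and a remainder:
\begin{align}
l\wedge\chi&=p_1\chi+\chi\,(l-p_1),\label{eq:and}\\
l\vee\chi&=p_1+(1-p_1)\chi+(1-\chi)(l-p_1).\label{eq:or}
\end{align}
In each line the last term lies in $\Lambda_\epsilon$ for every $\epsilon>0$, however often $\chi$ equals $1$. The rest is an affine function of $\chi$, from which the threshold can be read off. There is no sum over realizations, no parameter to optimize, and no distinction of cases.

The estimate for the remainder, Lemma~\ref{lem:key}, is classical. Up to constants it is a case of the Azuma--Hoeffding inequality \cite{azuma,hoeffding}, and Freedman \cite{freedman} compared sums of dependent indicators with the sums of their conditional probabilities in the same spirit. We prove it with the fixed-fraction betting product of Shafer and Vovk \cite[Chapter~3]{shafer}; see also \cite[Section~4]{vovk}. Our contribution is the reduction of \eqref{eq:main} to this estimate, together with the improved series threshold that results. Among the remaining statements, the bound for paths with packet drops is proved by a direct count in place of the recursion in \cite{CIH}. For the stability criterion, the bound by the best path, and the two rules for pairs of hidden Markov models, we condense the arguments of \cite{CIH,CIHtac}. No result of the works cited is assumed in the proofs.

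Section~\ref{sec:control} contains the control problem, the two classes, and the key lemma. Section~\ref{sec:networks} treats paths in parallel, and Section~\ref{sec:paths} treats links in series. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes. The Appendix recovers the explicit tail bound of \cite[Lemma~2.6]{CIH}, which our proofs do not need.

We write $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$. All processes are indexed by $\N_0$, and operations on them are performed at each time. The symbols $\wedge$ and $\vee$ stand for ``and'' and ``or'' on $\{0,1\}$. For a real-valued process $y$ we put
\[
S_y(k)\triangleq\sum_{t=0}^{k-1}y(t),\qquad k\in\N_0.
\]

\section{Control over Networks with Failures}\label{sec:control}

The plant and its input obey
\begin{equation}\label{eq:system}
x(t+1)=Ax(t)+Bu(t),\qquad u(t)=(1-l(t))Kx(t),\qquad x(0)=x_0,
\end{equation}
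with $x(t)\in\R^n$ and $u(t)\in\R^m$. Here $l$ is a given binary process, and $l(t)=1$ means that the exchange of packets with the controller fails at time $t$. The frequency of failures is measured by the following class, whose binary members form the class of the same name in \cite{CIH}.

\begin{definition}[$\Lambda_\rho$]
For $\rho\in\R$, a real-valued process $y$ belongs to $\Lambda_\rho$ if $\sum_{k=1}^\infty\PP[S_y(k)>\rho k]<\infty$.
\end{definition}

We use three rules. Let $z\in\Lambda_a$.
\begin{itemize}
\item[(R1)] If $S_y(k)\le S_z(k)$ for all $k$, and $b\ge a$, then $y\in\Lambda_b$.
\item[(R2)] If $c\in\R$ and $d\ge0$ are constants, then $c+dz\in\Lambda_{c+da}$.
\item[(R3)] If $y\in\Lambda_b$, then $z+y\in\Lambda_{a+b}$.
\end{itemize}
In (R1) and (R2), the $k$th tail event of the conclusion is contained in $\{S_z(k)>ak\}$. In (R3), it is contained in $\{S_z(k)>ak\}\cup\{S_y(k)>bk\}$.

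The usual attack model fits this definition. If $S_\chi(k)\le\kappa+wk$ almost surely for every $k$, with constants $\kappa$ and $w$, then $\chi\in\Lambda_\rho$ for all $\rho>w$, because only finitely many terms of the series are nonzero.

The zero solution of \eqref{eq:system} is \emph{almost surely asymptotically stable} if $x(t)\to0$ almost surely for every $x_0$, and $\PP[\sup_t\|x(t)\|>\epsilon]\to0$ as $x_0\to0$ for every $\epsilon>0$.

\begin{theorem}[{\cite[Theorem~2.3]{CIH}}]\label{thm:stability}
Let $l\in\Lambda_\rho$ with $\rho\in[0,1]$. Suppose that a positive-definite matrix $P$ and numbers $\beta\in(0,1)$ and $\varphi\ge1$ satisfy
\begin{equation}\label{eq:lyapunov}
(A+BK)^{\mathrm T}P(A+BK)\le\beta P,\qquad A^{\mathrm T}PA\le\varphi P,\qquad \beta^{1-\rho}\varphi^{\rho}<1.
\end{equation}
Then the zero solution of \eqref{eq:system} is almost surely asymptotically stable.
\end{theorem}

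\begin{proof}
By the Borel--Cantelli lemma, $M\triangleq\sup_{k\ge0}(S_l(k)-\rho k)$ is almost surely finite. Let $V(x)\triangleq x^{\mathrm T}Px$ and $\gamma\triangleq\beta^{1-\rho}\varphi^\rho$. A success multiplies $V$ by at most $\beta$ and a failure by at most $\varphi$, so
\[
V(x(k))\le\beta^{k-S_l(k)}\varphi^{S_l(k)}V(x_0)\le(\varphi/\beta)^M\gamma^kV(x_0).
\]
Hence $\|x(k)\|\le C\gamma^{k/2}\|x_0\|$ for an almost surely finite random variable $C$ that does not depend on $k$ or $x_0$. Since $\gamma<1$, both requirements follow.
\end{proof}

If $l$ is allowed to vary with $x_0$, the proof still gives convergence for each $x_0$. It also gives the second requirement when one summable sequence bounds the tail probabilities for all $x_0$, since $\PP[M>j]\le\sum_{k>j}\PP[S_l(k)>\rho k]$ for $j\in\N$.

It remains to find $\rho$ for a given network. Random links are described by the second class.

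\begin{definition}[$\Gamma_{p_0,p_1}$]
Let $p_0,p_1\in[0,1]$. A binary process $l$ belongs to $\Gamma_{p_0,p_1}$ if $l(t)=h(\theta(t))$ for a function $h$ and a finite-state Markov chain $\theta$ whose transition probabilities $p_{q,r}(t)$, from time $t$ to time $t+1$, satisfy
\[
\sum_{r\colon h(r)=0}p_{q,r}(t)\le p_0,\qquad \sum_{r\colon h(r)=1}p_{q,r}(t)\le p_1
\]
for all states $q$ and all $t\in\N_0$. The distribution of $\theta(0)$ is arbitrary.
\end{definition}

The two sums add up to $1$. Therefore $1-p_1\le p_0$ whenever the class is nonempty. The next lemma is the only concentration estimate that the theorems require.

\begin{lemma}\label{lem:key}
Let $l\in\Gamma_{p_0,p_1}$, and let $\chi$ be a binary process independent of $l$. Then $y\triangleq\chi\,(l-p_1)$ belongs to $\Lambda_\epsilon$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
For $t\ge1$, let $\mathcal H_t$ be the $\sigma$-algebra generated by $l(0),\ldots,l(t-1)$ and $\chi(0),\ldots,\chi(t)$. Given $\theta(0),\ldots,\theta(t-1)$, the event $l(t)=1$ has probability at most $p_1$. By averaging, the same holds given only $l(0),\ldots,l(t-1)$. As $\chi$ is independent of $l$, we obtain
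\begin{equation}\label{eq:past}
\PP[l(t)=1\mid\mathcal H_t]\le p_1,\qquad t\ge1,
\end{equation}
and hence $\EE[y(t)\mid\mathcal H_t]\le0$.

For $\lambda>0$ with $\lambda p_1<1$, put $Z_k\triangleq\prod_{t=0}^{k-1}(1+\lambda y(t))$. Since $Z_t$ is positive and $\mathcal H_t$-measurable, $\EE[Z_{t+1}-Z_t]=\lambda\EE[Z_ty(t)]\le0$ for $t\ge1$. Thus
\begin{equation}\label{eq:product}
\EE[Z_k]\le\EE[Z_1]\le1+\lambda(1-p_1),\qquad k\in\N.
\end{equation}

Now let $\lambda\le\frac12$. For $|s|\le\frac12$ we have $\ln(1+s)\ge s-s^2$, because the difference vanishes at $0$ and its derivative $s(1+2s)/(1+s)$ changes sign from negative to positive there. As $|y(t)|\le1$, this gives $\ln Z_k\ge\lambda S_y(k)-\lambda^2k$. By Markov's inequality,
\[
\PP[S_y(k)>2\lambda k]\le\PP[Z_k>e^{\lambda^2k}]\le2e^{-\lambda^2k}.
\]
The right side is summable, and $\lambda$ can be chosen with $2\lambda\le\epsilon$.
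\end{proof}

A first consequence relates the two classes.

\begin{proposition}[{\cite[Proposition~2.5]{CIH}}]\label{prop:inclusion}
If $l\in\Gamma_{p_0,p_1}$, then $l\in\Lambda_\rho$ for every $\rho>p_1$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:key} with $\chi\equiv1$ gives $l-p_1\in\Lambda_{\rho-p_1}$. Apply (R2).
\end{proof}

\section{Random and Malicious Failures on Parallel Paths}\label{sec:networks}

\subsection{Network Model}

We use the model of \cite{CIH}. States travel to the controller through a directed acyclic graph $G$, and inputs return through a second such graph $\tilde G$. Let $\mathcal P_1,\ldots,\mathcal P_c$, with $c\ge1$, be the paths in $G$ from the plant to the controller. We set $l_{\mathcal P_i}(t)=0$ if $\mathcal P_i$ delivers packet $t$ intact, and $l_{\mathcal P_i}(t)=1$ otherwise. One intact copy is enough, so the failure indicator of $G$ is
\[
l_G=l_{\mathcal P_1}\wedge\cdots\wedge l_{\mathcal P_c}.
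\]
The same description applies to $\tilde G$.

\subsection{Failures of the Network in Terms of Its Paths}

Whatever the dependence between its paths, a network is at least as reliable as the best of them.

\begin{proposition}[{\cite[Proposition~3.2]{CIH}}]\label{prop:min}
If $l_{\mathcal P_i}\in\Lambda_{\rho_i}$ for each $i$, then $l_G\in\Lambda_{\min_i\rho_i}$.
\end{proposition}

\begin{proof}
We have $l_G\le l_{\mathcal P_i}$ for each $i$. Apply (R1).
\end{proof}

Independence improves this bound. We begin with two random paths.

\begin{theorem}[{\cite[Theorem~3.3]{CIH}}]\label{thm:GGand}
Let $l^{(i)}\in\Gamma_{p_0^{(i)},p_1^{(i)}}$, $i=1,2$, have independent underlying Markov chains. Then $l^{(1)}\wedge l^{(2)}\in\Gamma_{\tilde p_0,\tilde p_1}$, where
\[
\tilde p_0\triangleq\min\{p_0^{(1)}+p_1^{(1)}p_0^{(2)},\ p_0^{(2)}+p_1^{(2)}p_0^{(1)},\ 1\},\qquad \tilde p_1\triangleq p_1^{(1)}p_1^{(2)}.
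\]
\end{theorem}

\begin{proof}
The pair of chains is a finite-state Markov chain with product transition probabilities, and $l^{(1)}\wedge l^{(2)}$ is a function of its state. Fix a time and a state of the pair. Let $a_i$ be the probability that chain $i$ moves to a state with output $1$, so that $a_i\le p_1^{(i)}$ and $1-a_i\le p_0^{(i)}$. The next combined output is $1$ with probability $a_1a_2\le\tilde p_1$. It is $0$ with probability
\[
1-a_1a_2=(1-a_1)+a_1(1-a_2)=(1-a_2)+a_2(1-a_1)\le\tilde p_0.\qedhere
\]
\end{proof}

We now prove the first half of \eqref{eq:main}, in which only one of the two paths has to be random.

\begin{theorem}[{\cite[Theorem~3.4]{CIH}}]\label{thm:and}
Let $l\in\Gamma_{p_0,p_1}$ and $\chi\in\Lambda_w$, with $w\in[0,1]$, be independent binary processes. Then $l\wedge\chi\in\Lambda_\rho$ for every $\rho>p_1w$.
\end{theorem}

\begin{proof}
Since $l\wedge\chi=l\chi$, identity \eqref{eq:and} holds. We have $p_1\chi\in\Lambda_{p_1w}$ by (R2), and $\chi\,(l-p_1)\in\Lambda_{\rho-p_1w}$ by Lemma~\ref{lem:key}. Apply (R3).
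\end{proof}

\section{Failures on the Links of a Path}\label{sec:paths}

We turn to a single path. A faulty link either corrupts a packet, which then travels on, or drops it. We first consider corruption alone and then allow both.

\subsection{Paths with Data Corruption}

If no packet is dropped, the failure indicator of a path is the $\vee$ of the indicators of its links. The rule for two random links is dual to Theorem~\ref{thm:GGand}.

\begin{theorem}[{\cite[Theorem~4.2]{CIH}}]\label{thm:GGor}
Under the hypotheses of Theorem~\ref{thm:GGand}, we have $l^{(1)}\vee l^{(2)}\in\Gamma_{\hat p_0,\hat p_1}$, where
\[
\hat p_0\triangleq p_0^{(1)}p_0^{(2)},\qquad \hat p_1\triangleq\min\{p_1^{(1)}+p_0^{(1)}p_1^{(2)},\ p_1^{(2)}+p_0^{(2)}p_1^{(1)},\ 1\}.
\]
\end{theorem}

\begin{proof}
Replacing $l$ by $1-l$ keeps the underlying chain and exchanges $p_0$ with $p_1$. Apply Theorem~\ref{thm:GGand} to $(1-l^{(1)})\wedge(1-l^{(2)})=1-(l^{(1)}\vee l^{(2)})$.
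\end{proof}

The next theorem contains the second half of \eqref{eq:main}, that is, \cite[Theorem~4.3]{CIH}.

\begin{theorem}\label{thm:or}
Let $l\in\Gamma_{p_0,p_1}$ and $\chi\in\Lambda_w$, with $w\in[0,1]$, be independent binary processes. Then $l\vee\chi\in\Lambda_\rho$ for every $\rho>p_1+(1-p_1)w$, and in particular for every $\rho>p_1+p_0w$.
\end{theorem}

\begin{proof}
Since $l\vee\chi=\chi+(1-\chi)l$, identity \eqref{eq:or} holds. We have $p_1+(1-p_1)\chi\in\Lambda_{p_1+(1-p_1)w}$ by (R2). Lemma~\ref{lem:key}, with $1-\chi$ in place of $\chi$, gives $(1-\chi)(l-p_1)\in\Lambda_\epsilon$ for every $\epsilon>0$. Apply (R3). The last assertion follows from $1-p_1\le p_0$.
\end{proof}

This completes the proof of \eqref{eq:main}. Two remarks concern its hypotheses and its thresholds.

\begin{remark}
In \cite{CIH}, independence is not written in the statements of Theorems~3.4 and~4.3. It is stated in the captions of Tables~2 and~3 and used in the proofs, and it cannot be omitted. Indeed, let $l$ be a sequence of independent fair bits. Then $l\in\Gamma_{1/2,1/2}$, and both $l$ and $1-l$ are in $\Lambda_{0.6}$. The processes $l\wedge l$ and $l\vee(1-l)$ have failure ratios $1/2$ and $1$, whereas the thresholds in \eqref{eq:main} are $0.3$ and $0.8$.

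Our proofs use independence only to obtain \eqref{eq:past}, and $\chi$ and $1-\chi$ define the same $\mathcal H_t$. Theorems~\ref{thm:and} and~\ref{thm:or} therefore remain true with \eqref{eq:past} in place of independence. For example, \eqref{eq:past} holds if each $\chi(t)$ is a function of $\theta(0),\ldots,\theta(t-1)$, so that the attacker knows the past of the random link but not its present state.
\end{remark}

\begin{remark}
The thresholds $p_1w$ and $p_1+(1-p_1)w$ cannot be lowered. Let the $l(t)$ be independent with $\PP[l(t)=1]=p_1$. This process belongs to $\Gamma_{p_0,p_1}$ whenever that class is nonempty. Let $\chi(t)=\lfloor w(t+1)\rfloor-\lfloor wt\rfloor$, so that $S_\chi(k)=\lfloor wk\rfloor$ and $\chi\in\Lambda_w$. The expected failure ratios of $l\wedge\chi$ and $l\vee\chi$ converge to the two thresholds. On the other hand, a binary process $z\in\Lambda_\rho$ with $\rho\ge0$ satisfies $\EE[S_z(k)]/k\le\rho+\PP[S_z(k)>\rho k]$, and the right side tends to $\rho$.
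\end{remark}

\subsection{Paths with Data Corruption and Packet Drops}

Let a path $\mathcal P$ consist of links $1,\ldots,J$ with binary indicators $l_1,\ldots,l_J$. Each link is either corrupting or dropping; a link with both faults is represented by two consecutive links. Link $j$ numbers the packets that reach it $0,1,2,\ldots$ in order of arrival, and it \emph{hits} its packet number $s$ if $l_j(s)=1$. A dropping link discards the packets it hits, and a corrupting link passes them on damaged. Finally, $l_{\mathcal P}(t)=1$ if and only if packet $t$ of the source is hit by some link. This is the model that \cite[Section~4.3]{CIH} defines by recursion on the first link.

\begin{theorem}[{\cite[Theorem~4.8]{CIH}}]\label{thm:path}
If $l_j\in\Lambda_{\rho_j}$ for $j=1,\ldots,J$, then $l_{\mathcal P}\in\Lambda_{\rho_1+\cdots+\rho_J}$. No independence is required.
\end{theorem}

\begin{proof}
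Consider the first $k$ packets of the source. Those that reach link $j$ receive distinct numbers in $\{0,\ldots,k-1\}$ there, so link $j$ hits at most $S_{l_j}(k)$ of them. Every failed packet is hit at least once. Hence $S_{l_{\mathcal P}}(k)\le\sum_jS_{l_j}(k)$, and (R3) and (R1) give the result.
\end{proof}

The cases in which all links are of one type are \cite[Propositions~4.1 and~4.5]{CIH}. We can now close the loop, as in \cite[Remark~4.9]{CIH}. The controller sends an input packet into $\tilde G$ only when it has received an intact state.

\begin{corollary}
Suppose that the indicator of link $j$ on path $i$ belongs to $\Lambda_{\rho_{i,j}}$ in $G$ and to $\Lambda_{\tilde\rho_{i,j}}$ in $\tilde G$. Then the process $l$ in \eqref{eq:system} belongs to $\Lambda_\rho$ with
\[
\rho\triangleq\min_i\sum_j\rho_{i,j}+\min_i\sum_j\tilde\rho_{i,j}.
\]
If this $\rho$ satisfies the hypotheses of Theorem~\ref{thm:stability}, the zero solution is almost surely asymptotically stable.
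\end{corollary}

\begin{proof}
By Theorem~\ref{thm:path} and Proposition~\ref{prop:min}, the two minima are tail bounds for $l_G$ and $l_{\tilde G}$. The round trip is a path of two dropping links with these indicators. Apply Theorem~\ref{thm:path} to it, and then Theorem~\ref{thm:stability}.
\end{proof}

\section{An Illustrative Numerical Example}\label{sec:example}

To compare the series rules, take the scalar system with $A=2$, $B=1$, and $K=-3/2$. With $P=1$, $\beta=1/4$, and $\varphi=4$, condition \eqref{eq:lyapunov} holds exactly when $\rho<1/2$.

Suppose that $\tilde G$ never fails and that $G$ is one path with two corrupting links. The first link is a two-state Markov channel that fails with probability $0.05$ after a success and $0.3$ after a failure. Thus $p_0=0.95$ and $p_1=0.3$. The second link is jammed, independently of the first, at most $\kappa+wk$ times in the first $k$ steps.

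Proposition~\ref{prop:inclusion} and Theorem~\ref{thm:path} guarantee stability if $0.3+w<0.5$, that is, if $w<0.2$. The threshold in \eqref{eq:main} requires $0.3+0.95w<0.5$, or $w<4/19\approx0.211$. Theorem~\ref{thm:or} requires only $0.3+0.7w<0.5$, or $w<2/7\approx0.286$.

\section{Conclusion}\label{sec:conclusion}

We have proved the six theorems of \cite{CIH} from the definitions. The simplification comes from admitting signed processes into $\Lambda_\rho$. In a series or parallel connection with an independent process, a hidden Markov link can then be replaced by the constant $p_1$, at the cost of an arbitrarily small increase in the tail bound. The success parameter $p_0$ plays no part in the resulting rules.

\appendix

\section{Proof of the Explicit Tail Bound}

The product in the proof of Lemma~\ref{lem:key} also yields the finite-time estimate of \cite{CIH}, with the same constants. Only the choice of $\lambda$ changes.

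\begin{proposition}[{\cite[Lemma~2.6]{CIH}}]
Let $p\in(0,1)$ and $w\in(0,1]$, and let $l\in\Gamma_{1,p}$ and $\chi\in\Lambda_w$ be independent binary processes. For $\rho\in(pw,w)$, put
\[
r\triangleq\frac{\rho}{w},\qquad \phi\triangleq\frac{r(1-p)}{p(1-r)},\qquad \mu\triangleq1+(\phi-1)p=\frac{1-p}{1-r}.
\]
Then, for all $k\in\N$,
\[
\PP[S_{l\chi}(k)>\rho k]\le\psi_k\triangleq\PP[S_\chi(k)>wk]+\phi^{1-\rho k}\,\frac{\mu^{wk}-1}{\mu-1},
\]
and $\sum_k\psi_k<\infty$.
\end{proposition}

\begin{proof}
Since $p<r<1$, both $\phi$ and $\mu$ exceed $1$. Take $\lambda=(\phi-1)/\mu$. Then $1-\lambda p=1/\mu>0$ and $1+\lambda(1-p)=\phi/\mu$, so \eqref{eq:product} reads
\[
\EE\big[\phi^{S_{l\chi}(k)}\mu^{-S_\chi(k)}\big]\le\phi/\mu.
\]
By Markov's inequality, the event $\{S_{l\chi}(k)>\rho k,\ S_\chi(k)\le wk\}$ has probability at most $\phi^{1-\rho k}\mu^{wk-1}$. If $wk\ge1$, then $\mu^{wk-1}\le(\mu^{wk}-1)/(\mu-1)$. If $wk<1$, the event is empty, because $S_\chi(k)=0$ forces $S_{l\chi}(k)=0$. This proves the bound.

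The first term of $\psi_k$ is summable by hypothesis. The second is at most a constant times $(\phi^{-r}\mu)^{wk}$. As $p\ne r$, the weighted inequality of arithmetic and geometric means is strict and gives
\[
\phi^{-r}\mu=\Big(\frac pr\Big)^{r}\Big(\frac{1-p}{1-r}\Big)^{1-r}<p+(1-p)=1.\qedhere
\]
\end{proof}

\end{document}
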